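# Electrostatic Field Lines Nearly Conserve the Diffusion Latent Code

Claude

*Autonomous unpublished manuscript*

## Abstract

Electrostatic generative models move samples along Coulomb field lines. These lines are known to carry the source distribution to the target, but this does not say which points they pair. We show that, up to a small change of latent code, they encode with a diffusion model of the source and decode with a diffusion model of the target. Take the ideal field of Capacitor Chain Field Matching and any two distributions on $\mathbb R^D$, $D\ge3$, with finite second moments. Up to a mean error $\varepsilon$, the two ends of a field line are the decodings of two standard Gaussian codes at mean distance $O(\Lambda^{3/2})$. Here $\Lambda$ is logarithmic in $D$, the data scale, the plate gap and $1/\varepsilon$, while the codes have norm about $\sqrt D$. We assume neither smoothness nor low intrinsic dimension, and the bound is sharp up to the logarithmic factor. For Gaussian-smoothed data, a similar bound holds uniformly in the plate gap, for the Dacorogna–Moser flow, and for Poisson flows with any number of auxiliary coordinates. The couplings are also close in data space when one decoder is Lipschitz, as in generation from Gaussian noise, but not in general.

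## 1 Introduction

The probability flow of a diffusion model (Song et al., 2021) links each data point to a Gaussian latent code. Two such models give a translation method, Dual Diffusion Implicit Bridges (Su et al., 2023, DDIB), which encodes with the first model and decodes with the second.

Electrostatic models start from a different principle. Poisson flows (Xu et al., 2022, PFGM; Xu et al., 2023, PFGM++) treat the data as a charge and follow its field in a space with $N$ auxiliary coordinates. Electrostatic Field Matching (Kolesov et al., 2025, EFM) puts a source and a target on oppositely charged plates. Capacitor Chain Field Matching (Anonymous, 2026, C²FM) repeats these plates periodically, which keeps the lines between two neighbouring plates.

The transport theorems in these works determine the law of the output. For translation, the relation between input and output matters just as much. That relation is hard to analyse, because the field is linear in the data but its lines are not. Even for product distributions the field does not factorize. The authors of C²FM also leave open how their method behaves at scale. So we ask: *which coupling do field lines compute in high dimension?*

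We show that they compute DDIB, up to a polylogarithmic change in a code of norm $\sqrt D$. Our **contributions** are as follows:

- We prove this for the ideal C²FM field and all distributions with finite second moments, including empirical measures (§3.1).
- For Gaussian-smoothed data, we prove a bound that does not depend on the geometry. It covers every plate gap, PFGM++ for every $N\ge1$, and the Dacorogna–Moser flow (§3.2).
- We construct the quantity behind both results. It is a single function of position that stays nearly constant along the probability flows of both distributions (§3.3).
- We compare the couplings in data space when one decoder is Lipschitz. Between product distributions on a cube, the quadratic cost of C²FM at a fixed gap exceeds the optimum by $o(D)$ (§3.4). An example shows the limits of these statements (§3.5).

## 2 Background

Throughout, $D\ge3$, and $P=P^0$ and $Q=P^1$ are probability measures on $\mathbb R^D$ with second moments at most $R^2$. We write $\gamma_t$ for the density of $\mathcal N(0,tI_D)$ and $g_t$ for that of $\mathcal N(0,t)$. We set $p^i_t=P^i*\gamma_t$. The letter $C$ denotes absolute constants, and $\|\cdot\|_2$ is the root mean square norm of a random variable.

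### 2.1 The Capacitor Chain

C²FM places positive copies of $P$ at heights $z=2nL$ and negative copies of $Q$ at heights $z=(2n+1)L$, for $n\in\mathbb Z$. Let $\mathbf E$ be their Coulomb field in $\mathbb R^{D+1}$. In the slab $0<z<L$, write $2\mathbf E(x,z)=(j_z(x),\rho_z(x))$. Let
$$h_t(z)=2\sum_{n\in\mathbb Z}g_t(z-2nL),$$
which is a probability density on $(0,L)$.

**Lemma 2.1 (Heat representation).** *For $0<z<L$,*
$$j_z=-\frac12\int_0^\infty\big[h_t(z)\nabla p^0_t-h_t(L-z)\nabla p^1_t\big]\,dt,\qquad \rho_z=\mathbb E\,p^\iota_\tau. \tag{1}$$
*Here a Brownian motion started at $z$ leaves $(0,L)$ at time $\tau$ through the point $\iota L$, with $\iota\in\{0,1\}$. There is a random absolutely continuous curve $(Y_z)_{0\le z\le L}$, unique in law, such that*
$$\dot Y_z=j_z(Y_z)/\rho_z(Y_z),\qquad Y_z\sim\rho_z,\qquad Y_0\sim P,\qquad Y_L\sim Q.$$

Thus $Y$ is a field line drawn according to its flux. The *C²FM coupling* is the law of $(Y_0,Y_L)$. When a single line leaves almost every source point, this coupling is the field-line map of Anonymous (2026).

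### 2.2 Diffusion Codes

Let $\mu$ have second moment at most $R^2$, and put $\mu_t=\mu*\gamma_t$. Its probability flow is
$$\dot X_t=v_t(X_t),\qquad v_t(x)=-\tfrac12\nabla\log\mu_t(x),\qquad X_t\sim\mu_t.$$

**Lemma 2.2 (Encoder and decoder).** *The limits $X_0\sim\mu$ and $\xi=\lim_{t\to\infty}X_t/\sqrt t\sim\mathcal N(0,I_D)$ exist almost surely, and*
$$\|\dot X_t\|_2\le\tfrac12\sqrt{D/t},\qquad \|X_t-X_0\|_2\le\sqrt{Dt},\qquad \|X_t/\sqrt t-\xi\|_2\le R/\sqrt t. \tag{2}$$
*For $t>0$, the code $\xi$ is a $t^{-1/2}$-Lipschitz function of $X_t$. Moreover $X_0=G_\mu(\xi)$ for a measurable decoder $G_\mu$.*

Both lemmas are proved in Appendix A. The *DDIB coupling* is the law of $(G_P(\xi),G_Q(\xi))$.

We call $\mu$ *$\sigma$-smoothed* if $\mu=\mu'*\gamma_{\sigma^2}$ for some probability measure $\mu'$. Lemma 2.2 for $\mu'$ then gives $\xi=S_\mu(X_0)$, with a $\sigma^{-1}$-Lipschitz *encoder* $S_\mu$.

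## 3 Conservation of the Code

### 3.1 Main Theorem

**Theorem 3.1 (C²FM nearly conserves the code).** *Let $P$ and $Q$ have second moments at most $R^2$. Let $0<\varepsilon\le\min(R,L)$ and $\Lambda=\log\big(D(R+L)/\varepsilon\big)$. The field line $Y$ can be coupled with two vectors $\xi,\xi'$, each standard Gaussian, so that*
$$\mathbb E|Y_0-G_P(\xi)|+\mathbb E|Y_L-G_Q(\xi')|\le\varepsilon,\qquad \mathbb E|\xi-\xi'|\le C\Lambda^{3/2}.$$

DDIB corresponds to $\xi=\xi'$, while independent codes are about $\sqrt{2D}$ apart. If $(R+L)/\varepsilon$ is polynomial in $D$, the relative change of the code is $O(D^{-1/2}\log^{3/2}D)$. The proof is in Appendix C.

### 3.2 Other Geometries

For smoothed data the argument needs very little about the plates. Let $(\mathcal Z,dz)$ be a σ-finite measure space, and consider any flux
$$j_z=-\frac12\sum_{i=0,1}\int_0^\infty c_i(t,z)\nabla p^i_t\,dt,\qquad \int_{\mathcal Z}|c_i(t,z)|\,dz\le1\ \text{ for all }t. \tag{3}$$
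A random continuous curve $Y$ in $\mathbb R^D$ *follows $j$* if every continuously differentiable $f:\mathbb R^D\to\mathbb R^D$ satisfies
$$\mathbb E\,\operatorname{length}(f\circ Y)\le\int_{\mathcal Z}\int|\nabla f(x)\,j_z(x)|\,dx\,dz. \tag{4}$$
If $Y_z\sim\rho_z$ and $\dot Y_z=j_z/\rho_z$, then (4) holds with equality. Appendix A verifies this for the following models.

| Model | $\mathcal Z$ | $c_0(t,z)$ | $c_1(t,z)$ |
|---|---|---|---|
| C²FM | $(0,L)$ | $h_t(z)$ | $-h_t(L-z)$ |
| Dacorogna & Moser (1990) | $(0,1)$ | $1$ | $-1$ |
| PFGM++, any $N\ge1$ | $(0,\infty)$ | density of the norm of $\mathcal N(0,tI_N)$ | $0$ |

The EFM field also has the form (3), with $c_0=g_t(z)$ and $c_1=-g_t(z-L)$ on $\mathcal Z=\mathbb R$. An ensemble of its lines satisfies (4) provided it is weighted by flux, meaning that its expected length measure is $|\mathbf E|\,dx\,dz$.

**Theorem 3.2 (Independence of the geometry).** *Let $P$ and $Q$ be $\sigma$-smoothed, with second moments at most $R^2$. Put $\Lambda_\sigma=\log(D+R/\sigma)$. Let $Y$ follow a flux of the form (3), with $Y_0\sim P$.*

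1. *If $Y$ ends at a point $Y_{\rm end}\sim Q$, then*
$$\mathbb E|S_P(Y_0)-S_Q(Y_{\rm end})|\le C\Lambda_\sigma^{3/2}.$$
2. *If $Y$ is defined on $[0,\infty)$ and $|Y_z|\to\infty$ in probability, then $Y_z/|Y_z|$ has a limit $\theta$ in probability, and*
$$\mathbb E|S_P(Y_0)-\sqrt D\,\theta|\le C\Lambda_\sigma^{3/2}.$$

The first bound does not involve $L$, and the second does not involve $N$. In particular, for smoothed data the direction in which an original PFGM line escapes is nearly the direction of the diffusion code of its starting point.

### 3.3 The Conserved Quantity

The diffusion encoder is exactly conserved by the probability flow, but it takes the noise level and the identity of the distribution as inputs. The flux (3) sums over both. The next theorem removes these two inputs.

**Theorem 3.3 (An encoder that depends only on position).** *Let $P$ and $Q$ have second moments at most $R^2$, and let $\sigma>0$. There is a smooth $(C/\sigma)$-Lipschitz map $\Psi:\mathbb R^D\to\mathbb R^D$, equal to $\sqrt D\,x/|x|$ outside a ball, such that the probability flow $X$ of either distribution and its code $\xi$ satisfy*
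$$\mathbb E\int_{\sigma^2}^\infty\Big|\frac{d}{dt}\Psi(X_t)\Big|\,dt+\mathbb E\sup_{t\ge\sigma^2}|\Psi(X_t)-\xi|\le C\Lambda_\sigma^{3/2}.$$

The first term is a convex, one-homogeneous functional of the flux. Superposition cannot increase it, so the bound passes from diffusion trajectories to field lines. This avoids any stability estimate for the electrostatic equation.

To construct $\Psi$, we mix the noised versions of $P$ and $Q$ uniformly over a long interval of variances, and take the diffusion encoder *of this mixture*. Each component is within logarithmic relative entropy of the mixture, which forces their codes to agree. Also, the heat flow changes the mixture only at the two ends of the interval. Its encoder is therefore nearly constant along its own score. Appendix B gives the proof.

### 3.4 Consequences in Data Space

We compare couplings in the Wasserstein distance $W_1$ with cost $|x-x'|+|y-y'|$.

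**Corollary 3.4.**

1. *In the setting of Theorem 3.1, suppose that at least one of $G_P,G_Q$ is $\kappa$-Lipschitz. Then the C²FM and DDIB couplings are within $C\kappa\Lambda^{3/2}+\varepsilon$ in $W_1$.*
2. *Let $P$ and $Q$ be product measures on $[-1,1]^D$. With $R=\sqrt D$ and $\varepsilon=\min(1,L)$,*
$$\mathbb E|Y_0-Y_L|^2\le W_2^2(P,Q)+C(D\Lambda)^{3/4}.$$
3. *Let $P^i=\mathcal N(0,\Sigma_i)$ with $I\preceq\Sigma_i\preceq\kappa^2I$. For every $L>0$,*
$$\mathbb E\big|Y_L-\Sigma_1^{1/2}\Sigma_0^{-1/2}Y_0\big|\le C\kappa\log^{3/2}(\kappa D).$$

For $P=\mathcal N(0,I_D)$ the decoder is the identity. Part 1 therefore covers generation of *every* target with a finite second moment. It also applies whenever one distribution is $\kappa^{-2}$-strongly log-concave, since its decoder is then $\kappa$-Lipschitz (Kim & Milman, 2012).

Part 2 shows that C²FM is asymptotically optimal between such products when $L$ is fixed and $W_2^2$ has order $D$. Part 3 shows that it is not optimal in general. The matrix $\Sigma_1^{1/2}\Sigma_0^{-1/2}$ is symmetric only when the covariances commute, whereas the optimal map is symmetric. With $D/2$ copies of a noncommuting pair of $2\times2$ blocks, the two maps differ by order $\sqrt D$.

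### 3.5 Sharpness

**Proposition 3.5.** *Let $e$ be a unit vector and $a=C_0\sqrt D\,L$, with $C_0$ a large absolute constant. Let $P=\frac12(\delta_{-ae}+\delta_0)$ and $Q=\frac12(\delta_0+\delta_{ae})$. Then the C²FM and DDIB couplings are at least $0.45a$ apart in $W_1$. Any standard Gaussian $\xi,\xi'$ satisfying the first inequality of Theorem 3.1 with $\varepsilon\le L$ have $\mathbb E|\xi-\xi'|\ge0.1$.*

So the bound on the codes cannot tend to zero with $D$, and closeness in data space needs some hypothesis. Corollary 3.4 and Proposition 3.5 are proved in Appendix D.

## 4 Relation to Other Methods

Xu et al. (2023) show that the PFGM++ field converges to the diffusion field as the *auxiliary* dimension $N$ tends to infinity. Theorem 3.2 compares whole trajectories at every $N$, including $N=1$, and its relative error is controlled by the *data* dimension. Shlenskii et al. (2026) relate forward-only field matching to conditional flow matching. That result relates two classes of dynamics, whereas ours identifies the coupling of a given field.

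Work on denoisers without noise conditioning (Sun et al., 2025; Kadkhodaie et al., 2026; Sahraee-Ardakan et al., 2026) also compares autonomous and time-dependent dynamics. It rests on inferring the noise level from the sample, for instance when the data have low intrinsic dimension. In our setting this inference can be impossible, as it is when $P$ is itself a Gaussian scale mixture. The entropy identity (8) replaces it.

The decoder $G_\mu$ is the heat-flow map of Kim & Milman (2012), which in general differs from optimal transport (Lavenant & Santambrogio, 2022). Chewi et al. (2025) study its stability under regularity assumptions. We work in the encoding direction, where a one-sided Lipschitz bound holds for all data. Bounding displacement by entropy dissipation goes back to Otto & Villani (2000). The fact that averaging velocities lowers convex costs is used by Liu et al. (2022).

One exact case is classical. Outside a charged conducting ellipsoid with semi-axes $a_k$, the field lines are $x_k=\xi_k\sqrt{a_k^2+t}$ with $|\xi|=1$ (Kellogg, 1929). These are also probability-flow trajectories of a Gaussian. Theorem 3.2 gives an approximate version of this coincidence for all smoothed charges with finite second moments.

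## 5 Discussion and Limitations

We identified the high-dimensional coupling of the capacitor chain up to a polylogarithmic change of the diffusion code. For smoothed data, changing the plate gap or the auxiliary dimension of a Poisson flow alters the code by no more than this.

The results concern ideal fields and bounds in expectation. They do not cover truncated chains, learned fields or discretization, where the choice of geometry may still matter. Uniformity in $L$ and the statements on other geometries require Gaussian smoothing. We do not know whether $\Lambda^{3/2}$ can be replaced by a constant.

## References

L. Ambrosio and G. Crippa. Continuity equations and ODE flows with non-smooth velocity. *Proc. Roy. Soc. Edinburgh A*, 144, 2014.

Anonymous. Capacitor chain field matching for electrostatic generative modeling. Under review, 2026.

S. Chewi, A.-A. Pooladian, and M. S. Zhang. Stability of the Kim–Milman flow map. Preprint, 2025.

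B. Dacorogna and J. Moser. On a partial differential equation involving the Jacobian determinant. *Ann. Inst. H. Poincaré C*, 7, 1990.

Z. Kadkhodaie, A.-A. Pooladian, S. Chewi, and E. Simoncelli. Blind denoising diffusion models and the blessings of dimensionality. Preprint, 2026.

O. D. Kellogg. *Foundations of Potential Theory*. Springer, 1929.

Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*, 354, 2012.

A. Kolesov, S. Manukhov, V. V. Palyulin, and A. Korotin. Field matching: an electrostatic paradigm to generate and transfer data. *ICML*, 2025.

H. Lavenant and F. Santambrogio. The flow map of the Fokker–Planck equation does not provide optimal transport. *Appl. Math. Lett.*, 133, 2022.

X. Liu, C. Gong, and Q. Liu. Flow straight and fast: Learning to generate and transfer data with rectified flow. arXiv:2209.03003, 2022.

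F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 173, 2000.

M. Sahraee-Ardakan, M. Delbracio, and P. Milanfar. The geometry of noise: Why diffusion models don't need noise conditioning. arXiv:2602.18428, 2026.

D. Shlenskii, A. Varlamov, N. Buzun, and A. Korotin. Unlocking the duality between flow and field matching. arXiv:2602.02261, 2026.

Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, and B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.

X. Su, J. Song, C. Meng, and S. Ermon. Dual diffusion implicit bridges for image-to-image translation. *ICLR*, 2023.

Q. Sun, Z. Jiang, H. Zhao, and K. He. Is noise conditioning necessary for denoising generative models? *ICML*, 2025.

S. Verdú. Mismatched estimation and relative entropy. *IEEE Trans. Inform. Theory*, 56, 2010.

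Y. Xu, Z. Liu, M. Tegmark, and T. Jaakkola. Poisson flow generative models. *NeurIPS*, 2022.

Y. Xu, Z. Liu, Y. Tian, S. Tong, M. Tegmark, and T. Jaakkola. PFGM++: Unlocking the potential of physics-inspired generative models. *ICML*, 2023.

## A Properties of the Two Flows

We use three standard facts.

**Superposition principle** (Ambrosio & Crippa, 2014). Let a weakly continuous family of probability measures $\rho_z$ solve $\partial_z\rho+\operatorname{div}(\rho b)=0$ on a compact interval, with $\iint|b|/(1+|x|)\,d\rho_z\,dz<\infty$. Then some random absolutely continuous solution of $\dot Y=b(Y,z)$ has $Y_z\sim\rho_z$ for all $z$.

**Relative de Bruijn identity** (see Verdú, 2010). Write $I(\alpha\|\beta)=\int\alpha\,|\nabla\log(\alpha/\beta)|^2$. If $\mu$ and $\nu$ have finite second moments and $0<s<u$, then
$$\mathrm{KL}(\mu_s\|\nu_s)-\mathrm{KL}(\mu_u\|\nu_u)=\frac12\int_s^uI(\mu_t\|\nu_t)\,dt.$$

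**An inverse moment.** Let $Z\sim\mathcal N(0,I_D)$. Anderson's inequality and $\mathbb E|Z|^{-2}=1/(D-2)$ give
$$\mathbb E|y+\sqrt tZ|^{-2}\le3/(Dt)\qquad\text{for every }y\in\mathbb R^D. \tag{5}$$

*Proof of Lemma 2.2.* Let $m_t(x)=\mathbb E[y\mid y+\sqrt tZ=x]$, where $y\sim\mu$. Tweedie's formulas give
$$v_t(x)=\frac{x-m_t(x)}{2t}=\frac{\mathbb E[Z\mid x]}{2\sqrt t},\qquad \nabla^2\log\mu_t\succeq-\frac1tI.$$
Hence $\|v_t\|_{L^2(\mu_t)}\le\frac12\sqrt{D/t}$. The superposition principle constructs $X$ on each $[0,t]$. Since $v$ is smooth for $t>0$, any one position at a positive time determines the curve. Integration gives the second bound in (2). The third follows from
$$\frac d{dt}\frac{X_t}{\sqrt t}=-\frac{m_t(X_t)}{2t^{3/2}},\qquad \|m_t(X_t)\|_2\le R.$$

Since $\nabla v_t\preceq I/(2t)$, the flow from time $s>0$ to time $t\ge s$ exists everywhere and is $\sqrt{t/s}$-Lipschitz. Divide it by $\sqrt t$ to obtain a map $S^{(t)}$. These maps are $s^{-1/2}$-Lipschitz and converge almost everywhere. They therefore converge locally uniformly to a map $S$ with $\xi=S(X_s)$.

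The density of $X_t/\sqrt t$ tends uniformly to $\gamma_1$. So $\det\nabla S^{(t)}$ converges pointwise and boundedly to $\mu_s/(\gamma_1\circ S)$. By weak continuity of Jacobians, this limit is $\det\nabla S$ almost everywhere. The area formula now shows that $S(X_s)$ has density $\gamma_1(y)\,\#S^{-1}(y)$. Thus almost every $y$ has exactly one preimage, and $\xi$ determines $X_s$ and $X_0$. ∎

*Proof of Lemma 2.1.* The field of a unit charge in $\mathbb R^{D+1}$ is $-\frac12\int_0^\infty\nabla_{x,z}[\gamma_t(x)g_t(z)]\,dt$. The sum over plates converges absolutely in the open slab. It gives the formula for $j_z$, and
$$\rho_z=\int_0^\infty\big[k_t(z)p^0_t+k_t(L-z)p^1_t\big]\,dt,\qquad k_t(z)=\sum_n\frac{z-2nL}{t}\,g_t(z-2nL).$$
The function $k_t(z)$ is the classical density of Brownian exit through $0$ at time $t$. This proves (1). In particular $\rho_z$ is a positive smooth probability density, and it tends weakly to $P$ and $Q$ at the two plates. Gauss's law gives $\partial_z\rho+\operatorname{div}j=0$.

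We claim that
$$\int\frac{|j_z(x)|}{1+|x|}\,dx\le C\sqrt D\,\log\frac{L}{\min(z,L-z)}+\frac{CDR}{L^2}. \tag{6}$$
We have $\int|\nabla p^i_t|\le\sqrt{D/t}$. For $t\le L^2$, we have $h_t(z)\le Ct^{-1/2}e^{-z^2/2t}$, so these times contribute at most the first term of (6). For $t\ge L^2$, the Fourier series of $h_t$ gives $|h_t-1/L|\le CL^{-1}e^{-t/L^2}$. Replacing $h_t$ by $1/L$ there costs at most $C\sqrt D$.

It remains to bound $L^{-1}\int_{L^2}^\infty\nabla(p^0_t-p^1_t)\,dt$. Draw $y^0\sim P$ and $y^1\sim Q$, and integrate the Hessian of $\gamma_t$ along the segment between them. The Hessian at $u$ has norm at most $\gamma_t(u)(1+|u|^2/t)/t$. Cauchy–Schwarz and (5) give
$$\int\frac{|\nabla(p^0_t-p^1_t)|}{1+|x|}\,dx\le CDR\,t^{-3/2}. \tag{7}$$
This proves (6), whose right side is integrable in $z$. The superposition principle gives $Y$. Its law is unique because $Y_{L/2}$ determines the curve. ∎

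**The other two models.** The Dacorogna–Moser flow has $\rho_z=(1-z)P+zQ$ and $j=-\frac12\int_0^\infty\nabla(p^0_t-p^1_t)\,dt$. The superposition principle applies by (7) and the bound $\int|\nabla p^i_t|\le\sqrt{D/t}$.

In PFGM++, $\rho_z$ is the law of $x=y+zZ/|Z'|$, where $y\sim P$ and $Z'\sim\mathcal N(0,I_N)$. The velocity is $\mathbb E[x-y\mid x]/z$. Conditioning on $Z'$ and substituting $t=z^2/|Z'|^2$ gives the flux in the table. Finally,
$$\frac{|x-y|}{1+|x|}\le\sqrt{|x-y|\,(1+|y|)},$$
and the right side has mean $O(\sqrt z)$. So the superposition principle applies on every bounded interval. Clearly $|Y_z|\to\infty$ in probability.

## B Construction of the Conserved Quantity

*Proof of Theorem 3.3.* By scaling, take $\sigma=1$. In this appendix put
$$A=D+R,\qquad \Lambda=\log A,\qquad r=A^4,\qquad T=r^4,\qquad U=T^2.$$
Define the mixture $\nu$ and its heat flow by
$$\nu=\frac1{2T}\sum_i\int_0^TP^i*\gamma_u\,du,\qquad \nu_t=\frac1{2T}\sum_i\int_t^{t+T}p^i_u\,du.$$
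Let $w_t=-\frac12\nabla\log\nu_t$, and let $\Phi_t$ be its flow from time $1$ to time $t$. Then $\Phi_t$ carries $\nu_1$ to $\nu_t$. The map
$$F=\Phi_U/\sqrt U$$
is smooth and $1$-Lipschitz. We will obtain $\Psi$ by modifying $F$ far from the origin.

**Step 1. Each component is close to the mixture in entropy.** Fix $t\in[1,T+1]$. Choose an interval $J\subset[1,T+1]$ of length $1/D$ that contains $t$. Then $\nu_1\ge(2T)^{-1}\int_Jp^i_u\,du$. Convexity and data processing give
$$\mathrm{KL}(p^i_t\|\nu_1)\le\log(2TD)+\sup_{u\in J}\mathrm{KL}(\gamma_t\|\gamma_u)\le\log(2TD)+1=:K.$$
Note that $K\le C\Lambda$.

**Step 2. The score of the mixture approximates all the scores.** We claim that
$$\sum_i\int_1^{T+1}I(p^i_t\|\nu_1)\,dt=2\sum_i\big[\mathrm{KL}(p^i_1\|\nu_1)-\mathrm{KL}(p^i_{T+1}\|\nu_1)\big]\le4K. \tag{8}$$
Write $\mathcal I(\alpha)=\int\alpha|\nabla\log\alpha|^2$ and $H(\alpha)=-\int\alpha\log\alpha$. The score of a mixture is the conditional mean of the scores of its components. The left side of (8) therefore equals
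$$\sum_i\int_1^{T+1}\mathcal I(p^i_t)\,dt-2T\,\mathcal I(\nu_1).$$
The ordinary de Bruijn identity $\frac d{dt}H(\mu_t)=\frac12\mathcal I(\mu_t)$ evaluates the first term as $2\sum_i[H(p^i_{T+1})-H(p^i_1)]$. For the second term, observe that
$$2T\,\partial_t\nu_t=\sum_i(p^i_{t+T}-p^i_t). \tag{9}$$
Hence
$$2T\,\mathcal I(\nu_1)=4T\,\frac d{dt}H(\nu_t)\Big|_{t=1}=-2\sum_i\int(p^i_{T+1}-p^i_1)\log\nu_1.$$
Differentiation under the integral is valid because $|\log\nu_t|$ grows at most quadratically, locally uniformly in $t$, and second moments are finite. Subtracting proves (8).

**Step 3. $F$ approximates the code.** Let $\mu=P^i*\gamma_u$ with $0\le u\le T$. Cauchy–Schwarz, the relative de Bruijn identity and Step 1 give
$$\int_1^U\frac{\sqrt{I(\mu_s\|\nu_s)}}{2\sqrt s}\,ds\le\sqrt{\tfrac12K\log U}\le C\Lambda. \tag{10}$$

Let $X$ be the probability flow of $P^i$, with velocity $v^i$ and code $\xi$. Put $d_s=|X_{u+s}-\Phi_s(X_{u+1})|$. Then $d_1=0$. Since $\nabla w_s\preceq I/(2s)$,
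$$\dot d_s\le\frac{d_s}{2s}+|v^i_{u+s}-w_s|(X_{u+s}).$$
The last term has root mean square $\frac12\sqrt{I(\mu_s\|\nu_s)}$. Dividing by $\sqrt s$, integrating and using (10) gives $\|d_U\|_2/\sqrt U\le C\Lambda$. By (2),
$$\|X_{u+U}/\sqrt U-\xi\|_2\le R/\sqrt U+T\sqrt D/U\le1.$$
Therefore
$$\|F(X_t)-\xi\|_2\le C\Lambda\qquad(1\le t\le T+1). \tag{11}$$

**Step 4. $F$ is nearly constant along $w_1$.** Fix $x$ and put
$$\delta_t=\nabla\Phi_t(x)\,w_1(x)-w_t(\Phi_t(x)).$$
Then $\delta_1=0$ and $\dot\delta_t=\nabla w_t\,\delta_t-\partial_tw_t$, with both fields evaluated at $\Phi_t(x)$. As in Step 3,
$$|\nabla F(x)\,w_1(x)|\le\frac{|w_U(\Phi_U(x))|}{\sqrt U}+\int_1^U\frac{|\partial_tw_t|(\Phi_t(x))}{\sqrt t}\,dt.$$
We have $\partial_tw_t=-\frac12\nabla(\partial_t\nu_t/\nu_t)$ and $\nu_t\nabla(\mu_t/\nu_t)=\mu_t\nabla\log(\mu_t/\nu_t)$. By (9),
$$2T\int\nu_t\,|\partial_tw_t|\le\frac12\sum_\mu\sqrt{I(\mu_t\|\nu_t)},$$
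where $\mu$ runs over the four measures $P^i$ and $P^i*\gamma_T$. Integrate the pointwise bound against $2T\nu_1$. Using (10) and $\int\nu_U|w_U|\le\frac12\sqrt{D/U}$, we get
$$2T\int\nu_1\,|\nabla F\,w_1|\le T\sqrt D/U+C\Lambda\le C\Lambda. \tag{12}$$

**Step 5. The Jacobian of $F$ is small on average.** Define
$$\lambda_t(x)=\frac1{2T\nu_t(x)}\sum_i\int_t^{t+T}\frac{p^i_u(x)}u\,du\ \in\ [0,1/t].$$
The log-Hessian of a mixture is the conditional mean of the component log-Hessians plus a covariance matrix. Hence $\nabla^2\log\nu_t\succeq-\lambda_tI$, that is, $\nabla w_t\preceq\lambda_tI/2$. Evaluating $\lambda_t$ along the trajectory $\Phi_t(x)$,
$$\|\nabla\Phi_U(x)\|_{\rm op}^2\le e^{\int_1^U\lambda_t\,dt}=1+\int_1^U\lambda_t\,e^{\int_t^U\lambda_s\,ds}\,dt\le1+U\int_1^U\frac{\lambda_t}t\,dt.$$
Since $2T\int\nu_t\lambda_t=2\log(1+T/t)$, it follows that
$$2T\int\nu_1\|\nabla F\|_{\rm op}^2\le\frac{2T}U+2\int_1^U\log\Big(1+\frac Tt\Big)\frac{dt}t\le C\Lambda^2. \tag{13}$$

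**Step 6. The variation of $F$.** Write $v^i_t=w_1+(v^i_t-w_1)$, and recall that $\sum_i\int_1^{T+1}p^i_t\,dt=2T\nu_1$. Cauchy–Schwarz, (8), (12) and (13) give
$$\sum_i\int_1^{T+1}\!\!\int p^i_t\,|\nabla F\,v^i_t|\,dx\,dt\le C\Lambda+(C\Lambda^2)^{1/2}K^{1/2}\le C\Lambda^{3/2}. \tag{14}$$

**Step 7. The far field.** Let $\Theta(x)=\sqrt D\,x/|x|$. Choose a smooth $\chi:\mathbb R^D\to[0,1]$ that equals $1$ on $|x|\le r$, vanishes on $|x|\ge2r$, and has $|\nabla\chi|\le2/r$. Set
$$\Psi=\chi F+(1-\chi)\Theta,\qquad \nabla\Psi=\chi\nabla F+(1-\chi)\nabla\Theta+(F-\Theta)\nabla\chi^{\top}.$$
By (11) at $t=1$, we have $|F(0)|\le CA$. So $|F-\Theta|\le Cr$ on the support of $\nabla\chi$, and $\Psi$ is $C$-Lipschitz.

Fix one of the two flows. Recall that $v_t=(X_t-m_t)/2t$ with $\|m_t\|_2\le R$. Besides (14), the variation of $\Psi(X_t)$ has three contributions.

*(a) The term $(1-\chi)\nabla\Theta$, for $t\ge1$.* Since $\nabla\Theta(x)\,x=0$, we have $|\nabla\Theta\,v_t|\le\sqrt D\,|m_t|/(2t|X_t|)$. By (5),
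$$\big\|\mathbf 1_{|X_t|\ge r}/|X_t|\big\|_2\le\min(r^{-1},t^{-1/2})\le r^{-1/2}t^{-1/4}.$$
The contribution is at most $C\sqrt D\,R/\sqrt r\le C$.

*(b) The term with $\nabla\chi$, for $1\le t\le T+1$.* Let $a_t=\Pr(r\le|X_t|\le2r)^{1/2}$. Markov's inequality and (5) give
$$a_t\le\min\Big(\frac{R+\sqrt{Dt}}r,\ \frac{4r}{\sqrt{Dt}}\Big),\qquad \|\nabla\chi\cdot v_t\|_2\le\frac{2a_t+R/r}t.$$
Next,
$$|\Theta(X_t)-\xi|\le\big||\xi|-\sqrt D\big|+2|X_t/\sqrt t-\xi|,$$
and the first term on the right has root mean square at most $\sqrt2$. With (2) and (11), this gives $\|F(X_t)-\Theta(X_t)\|_2\le C\Lambda+2R/\sqrt t$. The contribution is at most
$$C\int_1^{T+1}\Big(a_t+\frac Rr\Big)\Big(\Lambda+\frac R{\sqrt t}\Big)\frac{dt}t\le C\Lambda.$$
Indeed, substituting $u=\sqrt{Dt}/r$ shows that $\int_1^{T+1}(a_t+R/r)\,dt/t\le C+CR\Lambda/r\le C$. The part with $R/\sqrt t$ is at most $C(R^2+R\sqrt D\,\Lambda)/r\le C$.

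*(c) Times $t>T+1$ with $|X_t|\le2r$.* The Lipschitz bound on $\Psi$, Cauchy–Schwarz and (5) bound this contribution by
$$C\int_T^\infty\frac r{\sqrt t}\cdot\frac{2r+R}t\,dt\le Cr^2/\sqrt T\le C.$$

Together these prove the bound on the variation. Finally, $\Psi(X_t)\to\Theta(\xi)$ almost surely and $\mathbb E|\Theta(\xi)-\xi|\le\sqrt2$. So the bound on the supremum follows from the bound on the variation. ∎

## C Proofs of the Main Theorems

*Proof of Theorem 3.2.* Apply Theorem 3.3 to the two measures whose convolutions with $\gamma_{\sigma^2}$ are $P$ and $Q$. Their second moments are at most $R^2$. Their flows after time $\sigma^2$ are the flows of $P$ and $Q$. By (3), (4) and the triangle inequality,
$$\mathbb E\operatorname{length}(\Psi\circ Y)\le\sum_i\int_0^\infty\!\!\int p^i_t\,|\nabla\Psi\,v^i_t|\,dx\,dt\le C\Lambda_\sigma^{3/2}.$$
Theorem 3.3 also gives $\int|\Psi-S_{P^i}|\,dP^i\le C\Lambda_\sigma^{3/2}$. Part 1 follows.

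For part 2, the curve $\Psi(Y_z)$ has finite length, so it converges almost surely. It equals $\sqrt D\,Y_z/|Y_z|$ with probability tending to one. Hence $\theta$ exists, the limit of the curve is $\sqrt D\,\theta$, and the same bounds apply. ∎

*Proof of Theorem 3.1.* Both constructions commute with dilations, so take $\varepsilon=1$. Then $R,L\ge1$. Put $A=D(R+L)$ and $\zeta=cA^{-6}$, where $c>0$ is a small absolute constant. Take $\Psi$ from Theorem 3.3 with $\sigma=\zeta^2$. Then $\Lambda_\sigma\le C\Lambda$.

**Between the heights $\zeta$ and $L-\zeta$.** The density $h_t$ is the law of the distance from an $\mathcal N(0,t)$ variable to $2L\mathbb Z$. So $\int_\zeta^Lh_t\le\min(1,t/\zeta^2)$. Let $X^i$ be the probability flow of $P^i$. By (1),
$$\mathbb E|\Psi(Y_{L-\zeta})-\Psi(Y_\zeta)|\le\sum_i\int_0^\infty\min(1,t/\zeta^2)\;\mathbb E\Big|\frac d{dt}\Psi(X^i_t)\Big|\,dt\le C\Lambda^{3/2}. \tag{15}$$
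Theorem 3.3 handles the times $t\ge\sigma^2$. By (2) and the Lipschitz bound, the earlier times contribute at most $C\sqrt D\,\sigma^2/\zeta^2\le C$.

**The codes.** By (1), the law of $Y_\zeta$ is a mixture of the densities $p^\iota_\tau$. Draw the label $(\iota,\tau)$ from its conditional law given $Y_\zeta$. Let $\xi$ be the code of the trajectory of $P^\iota$ that passes through $Y_\zeta$ at time $\tau$. Given the label, $(Y_\zeta,\xi)$ has the joint law of $X^\iota_\tau$ and its code. In particular, $\xi$ is standard Gaussian.

Optional stopping and Doob's inequality give
$$\Pr(\iota=1)=\zeta/L,\qquad \mathbb E\tau\le\zeta L,\qquad \Pr(\tau<\sigma^2)\le\sigma^2/\zeta^2=\zeta^2.$$
For $t<\sigma^2$, the Lipschitz bound and (2) give $\mathbb E|\Psi(X^i_t)-\Psi(X^i_{\sigma^2})|\le C\sqrt D$. Theorem 3.3 therefore yields
$$\mathbb E|\Psi(Y_\zeta)-\xi|\le C\Lambda^{3/2}+C\zeta^2\sqrt D\le C\Lambda^{3/2}. \tag{16}$$
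Define $\xi'$ in the same way from $Y_{L-\zeta}$. Then (15), (16) and the analogue of (16) for $\xi'$ give $\mathbb E|\xi-\xi'|\le C\Lambda^{3/2}$.

**The endpoints.** By (2), and since $\mathbb E|G_P(\xi)-G_Q(\xi)|\le2R$,
$$\mathbb E|Y_\zeta-G_P(\xi)|\le\sqrt{D\zeta L}+2R\zeta/L.$$
Let $\ell=\int_0^\zeta|\dot Y_z|/(1+|Y_z|)\,dz$. By (6), $\mathbb E\ell\le CA\sqrt\zeta$. Gronwall's inequality gives $|Y_\zeta-Y_0|\le(1+|Y_0|)(e^\ell-1)$. Hence
$$|Y_\zeta-Y_0|\le2(1+|Y_0|+|Y_\zeta|)\min(\ell,1).$$
Both $\|Y_0\|_2$ and $\|Y_\zeta\|_2$ are at most $CA$. By Cauchy–Schwarz,
$$\mathbb E|Y_\zeta-Y_0|\le CA^{3/2}\zeta^{1/4}=Cc^{1/4}.$$
For small $c$ we conclude that $\mathbb E|Y_0-G_P(\xi)|\le1/2$. By symmetry, $\mathbb E|Y_L-G_Q(\xi')|\le1/2$. ∎

## D Proofs of the Consequences

*Proof of Corollary 3.4.* For part 1, suppose $G_P$ is $\kappa$-Lipschitz. Compare $(Y_0,Y_L)$ with the DDIB pair $(G_P(\xi'),G_Q(\xi'))$ and apply Theorem 3.1. If $G_Q$ is Lipschitz, use $\xi$ instead.

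For part 2, the probability flow of a product acts on each coordinate separately and preserves order. Each decoder thus applies a nondecreasing function, with values in $[-1,1]$, to each coordinate of the code. In particular DDIB is optimal for the quadratic cost.

For any threshold $b$ and any $\eta>0$, the probability that $b$ lies between $\xi_k$ and $\xi'_k$ is at most $\eta+\mathbb E|\xi_k-\xi'_k|/\eta$. Integrate this against the increments of the $k$-th function and sum over $k$. In the $\ell_1$ norm, this gives
$$\mathbb E|G_Q(\xi)-G_Q(\xi')|_1\le2D\eta+2\sqrt D\,\mathbb E|\xi-\xi'|/\eta.$$
With $\eta=D^{-1/4}\Lambda^{3/4}$, the right side is at most $C(D\Lambda)^{3/4}$. The errors at the endpoints add at most $\sqrt D$ in this norm. On the cube, $|x-y|^2$ is $4$-Lipschitz in each argument for $\ell_1$, which proves part 2.

For part 3, both measures are $1$-smoothed. Their flows are $X^i_t=(\Sigma_i+tI)^{1/2}\xi$, so $S_{P^i}=\Sigma_i^{-1/2}$. Apply Theorem 3.2 with $R=\kappa\sqrt D$ and multiply by $\Sigma_1^{1/2}$. ∎

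*Proof of Proposition 3.5.* Let $r=a/4$. A line that starts at $0$ and ends at $ae$ travels a distance of at least $r$ inside the ball $|x|\le r$. Hence
$$\Pr(Y_0=0,\ Y_L\ne0)\le\frac1r\int_0^L\!\!\int_{|x|\le r}|j_z|\,dx\,dz.$$

The two atoms at the origin contribute $-\frac14\int[h_t(z)-h_t(L-z)]\nabla\gamma_t\,dt$ to $j_z$. Since $\int_0^L|h_t(z)-h_t(L-z)|\,dz\le Ce^{-t/L^2}$, their share of the right side is at most $C\sqrt D\,L/r$.

Let $\omega$ be the area of the unit sphere in $\mathbb R^D$. Then $\frac12\int_0^\infty|\nabla\gamma_t(u)|\,dt=1/(\omega|u|^{D-1})$. The other two atoms have total mass one and lie at distance at least $3r$ from the ball, whose volume is $\omega r^D/D$. Their share is at most $3^{1-D}/D\le1/27$.

For large $C_0$ the two shares sum to at most $0.05$. Therefore $\Pr(Y_0=Y_L=0)\ge0.45$.

The probability flow of $P$ or $Q$ cannot cross the hyperplane that bisects its two atoms. So almost surely $G_P(\xi)=0$ exactly when $\langle\xi,e\rangle>0$, and $G_Q(\xi')=0$ exactly when $\langle\xi',e\rangle<0$. Thus DDIB is the translation by $ae$. Testing both couplings against $|y-x-ae|$ gives $W_1\ge0.45a$.

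Now suppose the first inequality of Theorem 3.1 holds with $\varepsilon\le L\le a/20$. Then $Y_0=G_P(\xi)$ and $Y_L=G_Q(\xi')$ outside an event of probability $0.05$. So $\langle\xi,e\rangle>0>\langle\xi',e\rangle$ with probability at least $0.4$. Since $\Pr(0<\langle\xi,e\rangle<1/2)\le0.2$, we have $|\xi-\xi'|\ge1/2$ with probability at least $0.2$. Hence $\mathbb E|\xi-\xi'|\ge0.1$. ∎
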